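# Exponentially Stable Analytic Regression-Based Estimators of the LQ-Optimal Gain Have Minimal Order nm + n(n+1)/2

Claude

*Autonomous unpublished manuscript*

**Summary.** This study determines how many states an adaptive law needs to learn the linear-quadratic (LQ) optimal gain of an unknown plant with $n$ states and $m$ inputs. The laws considered are time-invariant real-analytic systems driven by the plant regression equation. For each plant of an open set they must have an exponentially stable tuned state, that is, a state from which the gain estimate stays exact for every regressor. It is proved that the least order of such a law is $nm+n(n+1)/2$, the size of an actor–critic pair. Gradient descent on the Bellman error attains this order with local stability. If $n\ge4$, or $n=3$ and $m\ge2$, then near almost every plant each law of least order stores precisely the Riccati solution and the gain, up to a local change of coordinates. With $2n+m+2$ further states, convergence without an initial stabilizing gain is obtained on any given compact set of stabilizable plants, under persistent excitation with known constants. In contrast, convergence for all finitely exciting regressors requires at least $n(n+m)+\lfloor m^2/4\rfloor$ states, no fewer than a complete plant model.

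## 1 Introduction

An LQ-optimal gain has $nm$ entries, but the standard adaptive LQ (ALQ) schemes carry many more states. Much effort has gone into removing this overparametrization. The relevant studies form three groups.

**ALQ with a critic.** Reinforcement learning schemes [2–4] estimate a value matrix together with the gain, which adds at least $n(n+1)/2$ unknowns. Wu, Zhu and Su [5] recently asked whether this critic is indispensable. They removed it from the policy iteration step by projecting a stored batch of data.

**ALQ based on self-tuning.** Glushchenko and Lastochkin [1] derived a regression equation whose only unknown is the controller matrix. They proved convergence to an adjustable neighbourhood of the optimum under finite excitation. Related reductions for other problems are given in [6]. The signals used in [1], however, come from filters that hold a Gram matrix and a weighted copy of the whole plant. In both [1] and [5], the unknowns removed from the update reappear as memory elsewhere.

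**Necessity results.** It is known that the *data* must in general identify the plant before the LQ gain is determined [7, 8]. This does not say what a recursive law has to *store*. Memory lower bounds are available for recovering a whole regression vector from Gaussian samples [9, 10] and for exact updating of ridge regression [11]. They do not concern a prescribed function of the parameters, such as the gain.

The question left by these studies is the least total order of an ALQ law, with all its filters counted. No bound beyond $nm$ appears to have been known. Put
$$h=nm+\frac{n(n+1)}2 .$$
The contributions are as follows.

- **C1.** Every time-invariant analytic estimator that has an exponentially stable tuned state for each plant of an open set has order at least $h$. No structure is imposed on it, and the excitation may be arbitrarily rich.
- **C2.** The order $h$ is attained with local stability. The order $h+2n+m+2$ suffices for convergence from a fixed initial state on a given compact set of stabilizable plants, for bounded regressors with known persistent excitation constants.
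- **C3.** Let $n\ge4$, or $n=3$ and $m\ge2$. Near almost every plant, the stable tuned state of an estimator from C1 of order $h$ is a locally invertible function of the Riccati solution and the gain.
- **C4.** Every locally Lipschitz estimator that converges on an open set of plants for all finitely exciting regressors has order at least $n(n+m)+\lfloor m^2/4\rfloor$.

Result C3 is an analogue of the internal model principle [12]. Only the gain is requested from the estimator, yet minimality forces it to contain the value function.

The proof of C1 follows the sensitivity of the estimate to the plant backward in time. This matrix changes only in rank-one directions, and it must pass from a matrix of rank $n$ to a neighbourhood of zero. Such motion is shown to need $h$ dimensions. The linear prototype of this step is the theorem of Atkinson and Lloyd [13], in the form given in [14, Theorem 5.3]. It bounds the dimension of a primitively intransitive operator space by $n(n-1)/2$, with skew-symmetric matrices as the extremal example. A nonlinear counterpart is proved here.

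Section 2 defines the class of estimators, Section 3 states the results, and Section 4 compares the resulting orders. The main proofs are collected in the Appendix.

**Notation.** $N=n+m$. Matrices carry the inner product $\operatorname{tr}(X^{\rm T}Y)$, $e_i$ is a standard basis vector, and $\wedge$ is the exterior product. "Analytic" means real-analytic, and "null" refers to Lebesgue measure. A *regressor* is a piecewise continuous function of $t\ge0$.

**Definition 1.** A regressor $\psi$ is finitely exciting (FE) if $\int_0^{t_e}\psi\psi^{\rm T}dt>0$ for some $t_e$. For $b,T,\nu>0$, the class ${\rm PE}(b,T,\nu)$ consists of the regressors with $\|\psi\|\le b$ and $\int_t^{t+T}\psi\psi^{\rm T}dt'\ge\nu I$ for all $t\ge0$.

Two classical facts are used.

**(F1)** [15, Section 2.5]. If $w\in{\rm PE}(b,T,\nu)$, then $\dot\eta=-ww^{\rm T}\eta$ is uniformly exponentially stable, with constants depending only on $b,T,\nu$ and the dimension.

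**(F2)** [16]. An *orbit* of a family of analytic vector fields is the set of points reached from one point by concatenating forward and backward integral curves. It is a connected immersed analytic submanifold. Its tangent spaces are spanned by the fields and their iterated Lie brackets.

## 2 Problem statement

Consider a plant and a cost
$$\dot x=Ax+Bu,\qquad J=\int_0^\infty (x^{\rm T}Qx+u^{\rm T}Ru)\,dt ,$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the weights $Q>0$ and $R>0$ are known, and $\theta=[A\ B]$ is unknown and stabilizable. With $\psi=(x,u)$ and $y=\dot x$, the plant gives the regression
$$y=\theta\psi. \tag{1}$$
Filtered or normalized signals satisfy the same equation, as in [1].

Let $P(\theta)>0$ be the stabilizing solution of $A^{\rm T}P+PA-PBR^{-1}B^{\rm T}P+Q=0$. Put $K(\theta)=-R^{-1}B^{\rm T}P$ and $F=A+BK$. The next proposition collects standard properties.

**Proposition 1.** *The maps $P,K$ are analytic. For all $\psi=(x,u)$ and $\psi'=(x',u')$,*
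$$x'^{\rm T}P\theta\psi+x^{\rm T}P\theta\psi'+x^{\rm T}Qx'+u^{\rm T}Ru'=(u-Kx)^{\rm T}R(u'-Kx'). \tag{2}$$
*With $D=\delta A+\delta B\,K$, the differentials satisfy*
$$F^{\rm T}\delta P+\delta P\,F=-D^{\rm T}P-PD,\qquad R\,\delta K=-\delta B^{\rm T}P-B^{\rm T}\delta P. \tag{3}$$
*The map $\theta\mapsto(P,K)\in\mathbb R^h$ is a submersion, and the kernel of its differential is $\{\Omega P[I\ 0]:\Omega^{\rm T}=-\Omega\}$.*

*Proof.* Identity (2) restates the Riccati equation, and (3) is its derivative. Since $F$ is Hurwitz, the implicit function theorem gives analyticity. As $P$ is invertible, (3) can be solved for $\delta B$ and $D$ for any $\delta P,\delta K$. Setting $\delta P=0$ and $\delta K=0$ gives the kernel. ∎

An *estimator of order $d$* is a system
$$\dot z=f(z,\psi,y),\qquad \hat K=k(z),\qquad z\in\mathcal Z, \tag{4}$$
where $\mathcal Z\subset\mathbb R^d$ is open and $f,k$ do not depend on $\theta$. The vector $z$ includes all adjustable parameters, filters, gain matrices and clocks. The estimator is *analytic* if $f$ and $k$ are analytic.

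**Definition 2.** A state $z^*$ is *tuned* to $\theta$ if, for every regressor, the solution of (1), (4) from $z^*$ satisfies $\hat K(t)=K(\theta)$ as long as it exists. It is *stable* if, for at least one regressor, this solution exists for all $t\ge0$ and
$$\|\hat K(t)-K(\theta)\|\le ce^{-\lambda t}\|z(0)-z^*\| \tag{5}$$
for some $c,\lambda>0$ and all $z(0)$ near $z^*$. The estimator is *exponentially stable on $\Theta$* if each $\theta\in\Theta$ has a stable tuned state.

A tuned state need not be an equilibrium, and no dependence of $z^*$ on $\theta$ is prescribed. Gradient identifiers and least squares with forgetting, followed by a Riccati solver, satisfy Definition 2. The existence of tuned states is forced by uniform convergence over a PE class.

**Proposition 2.** *Let (4) be analytic, fix $\theta$ and $z(0)$, and let ${\rm PE}(b,T,\nu')$ be nonempty for some $\nu'>\nu$. Suppose that for $\psi\in{\rm PE}(b,T,\nu)$ the solutions stay in one compact subset of $\mathcal Z$, and $\hat K(t)\to K(\theta)$ uniformly in $\psi$. Then some state is tuned to $\theta$.*

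*Proof.* See Appendix A.

*Goal.* For a nonempty open set $\Theta$ of stabilizable plants, find the least order of an analytic estimator that is exponentially stable on $\Theta$, and describe what the estimators of that order store.

**Remark 1.** Exactness for every regressor is equivalent to exactness on episodic data, that is, on concatenated pieces of plant trajectories with arbitrary initial states and inputs. Indeed, a constant regressor $(x,u)$ is a uniform limit of short episodes that start at $x$ with input $u$. Schemes that are exact only along one uninterrupted trajectory, or only under their own probing signal, are outside Definition 2.

## 3 Main result

Throughout, $\Theta$ is a nonempty open set of stabilizable plants. It may be arbitrarily small.

### 3.1 Lower bound on the order

The bound rests on the following geometric statement.

**Proposition 3.** *Let $\mathcal O$ be a connected analytic manifold with analytic vector fields $X_\psi$, $\psi\in\mathbb R^N$, which together with their brackets span every tangent space. Let $\sigma:\mathcal O\to\mathbb R^{n\times N}$ be analytic and satisfy*
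$$X_\psi\sigma=a_\psi\psi^{\rm T}, \tag{6}$$
*where $a_\psi(\zeta)\in\mathbb R^n$ is analytic in $(\zeta,\psi)$. Suppose that two values of $\sigma$ differ by a matrix of rank $r\ge1$.*

*Let $\rho_j$ be the largest rank of the differential of $\sigma C$ over all points and all $C\in\mathbb R^{N\times j}$. Put $\rho_0=0$ and $\delta_j=\rho_j-\rho_{j-1}$. Then*
$$\delta_j\ge\min\{r,N-j+1\},\qquad \dim\mathcal O\ge\rho_N\ge rN-\frac{r(r-1)}2 . \tag{7}$$

*Proof.* See Appendix B.

For $r=n$ the last number in (7) equals $h$.

**Theorem 1.** *Every analytic estimator that is exponentially stable on $\Theta$ has order $d\ge h$.*

*Proof.* See Appendix C.

Thus a law of this class that adjusts only the $nm$ gain entries needs at least $n(n+1)/2$ auxiliary states.

**Remark 2.** The proof uses only that some linear functional of the target has a $\theta$-gradient of rank $n$. The same order is therefore needed for the single number $\operatorname{tr}P$. It is also needed for any analytic approximation of $K$ that is sufficiently $C^1$-close to $K$ near a controllable plant of $\Theta$.

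### 3.2 Adaptive laws of least and nearly least order

Let $\vartheta\in\mathbb R^h$ collect the independent entries of a symmetric matrix $\hat P$ and of $\hat K$. Define the Bellman error and its residual gradient law in the sense of Baird [17]:
$$\begin{gathered}\mathcal E(\vartheta,\psi,y)=2x^{\rm T}\hat Py+x^{\rm T}Qx+u^{\rm T}Ru-(u-\hat Kx)^{\rm T}R(u-\hat Kx),\\ \dot\vartheta=-(\mathcal E\,\nabla_\vartheta\mathcal E)(\vartheta,\psi,y).\end{gathered} \tag{8}$$
Let $\varphi(\psi)\in\mathbb R^h$ be the vector of the monomials $x_ix_j$ $(i\le j)$ and $x_iu_l$.

The guarantee for (8) is local, and it needs excitation of $\varphi(\psi)$ rather than of $\psi$. Unverified excitation of such derived regressors is one of the objections raised in [1]. Both limitations can be removed with few extra states. Put $\gamma(\tau)=(\cos2\tau,\cos4\tau,\dots,\cos2^N\tau)^{\rm T}$ and $\bar\psi=(\bar x,\bar u)$, and consider
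$$\begin{aligned}
&\dot\tau=\lambda,\qquad \dot s=-\mu s,\\
&\dot{\bar\psi}=-\lambda\bar\psi+\psi\psi^{\rm T}(\gamma(\tau)-\bar\psi),\qquad
\dot{\bar y}=-\lambda\bar y+y\psi^{\rm T}(\gamma(\tau)-\bar\psi),\\
&\dot\vartheta=-(\mathcal E\,\nabla_\vartheta\mathcal E)\big(\vartheta,\bar\psi,(1-s)\bar y-s\bar x\big).
\end{aligned} \tag{9}$$
The initial state is $\tau=0$, $s=1$, $\bar\psi=0$, $\bar y=0$, $\hat P=Q/2$, $\hat K=0$. The filters steer the regressor along a rich curve while preserving (1). The variable $s$ deforms a known stable plant into the true one, as in discount continuation methods [18].

**Theorem 2.**

*a) The estimator (8) has order $h$ and is exponentially stable on the set of all stabilizable plants. The state $(P(\theta),K(\theta))$ is tuned to $\theta$. It is a locally exponentially stable equilibrium whenever $\psi$ is bounded and $\varphi(\psi)$ belongs to a PE class.*

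*b) Let a compact set $\Theta_0$ of stabilizable plants and constants $b,T,\nu$ be given. There exist $\lambda,\mu,c>0$ such that the estimator (9), of order $h+2n+m+2$, is exponentially stable on $\Theta_0$, and from the above initial state*
$$\|\hat K(t)-K(\theta)\|\le ce^{-\mu t}\qquad\text{for all }\theta\in\Theta_0,\ \psi\in{\rm PE}(b,T,\nu).$$

*Proof.* See Appendix D.

By Theorems 1 and 2(a), the least order is exactly $h$.

### 3.3 What an estimator of least order stores

**Theorem 3.** *Let $n\ge4$, or $n=3$ and $m\ge2$. Let an analytic estimator of order $h$ be exponentially stable on $\Theta$. Then for almost every $\theta\in\Theta$ and each stable tuned state $z^*$ of $\theta$ the following holds.*

*a) The state $z^*$ is an equilibrium for every regressor.*

*b) There is an analytic diffeomorphism $\Xi$ from a neighbourhood of $(P(\theta),K(\theta))$ onto a neighbourhood of $z^*$ such that, for all $\theta'$ near $\theta$, the only state near $z^*$ tuned to $\theta'$ is $\Xi(P(\theta'),K(\theta'))$.*

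*Proof.* See Appendix E.

The tuned state therefore determines the value matrix. It contains no information about the remaining $n(n-1)/2$ plant parameters.

### 3.4 Finite excitation

Finite-excitation schemes such as [1] rely on exactly initialized filters, so (5) need not hold for them. A separate and larger bound applies.

**Theorem 4.** *Let $f$ be locally Lipschitz and $z(0)$ be fixed. Suppose that for every $\theta\in\Theta$ and every piecewise constant FE regressor that vanishes after some time, the solution exists for all $t\ge0$ and $\hat K(t)\to K(\theta)$. Then*
$$d\ge n(n+m)+\lfloor m^2/4\rfloor .$$

*Proof.* See Appendix F.

For $n\ge7$ this exceeds the order of (9). Passing from a known PE class to FE thus strictly increases the required order, asymptotically by a factor of two when $m$ is fixed and $n$ grows.

## 4 Numerical illustration

Table 1 evaluates the formulas above; no simulation is involved. The first two rows have the dimensions of the augmented examples in [1], with all entries of $\theta$ treated as unknown.

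**Table 1.** Orders of estimators.

| $(n,m)$ | Gain entries | Least order $h$ | Order of (9) | Lower bound under FE |
|---|---|---|---|---|
| (3, 1) | 3 | 9 | 18 | 12 |
| (4, 1) | 4 | 14 | 25 | 20 |
| (10, 2) | 20 | 75 | 99 | 121 |
| (50, 2) | 100 | 1375 | 1479 | 2601 |

## 5 Conclusion

For analytic estimators that are exponentially stable in the sense of Definition 2, the overparametrization of actor–critic ALQ schemes cannot be reduced. In the dimensions of Theorem 3, the actor–critic pair is locally and generically the only parametrization of least order. Convergence under finite excitation needs at least as many states as the plant has parameters.

Four questions are not settled here:

1. the least order of hybrid or non-analytic estimators under PE;
2. the least order when exactness is required only along one uninterrupted trajectory;
3. global convergence with exactly $h$ states;
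4. uniqueness in the small dimensions excluded from Theorem 3.

## Appendix A. Tuned states and proof of Proposition 2

For a constant $\psi$, let $X_\psi=(f(z,\psi,\theta\psi),0)$, a vector field in the variables $(z,\theta)$. Let $\mathcal F$ be the linear span of the entries of $k(z)-K(\theta)$ and all their iterated derivatives along these fields. Let $\mathcal N$ be the common zero set of $\mathcal F$.

*The state $z$ is tuned to $\theta$ if and only if $(z,\theta)\in\mathcal N$.* For necessity, differentiate $k-K$ along a concatenation of flows with respect to the durations, at zero. For sufficiency, note that along an integral curve starting in $\mathcal N$ each $g\in\mathcal F$ is analytic with zero Taylor series. So $\mathcal N$ is invariant under every $X_\psi$ in both time directions. General regressors are handled by piecewise constant approximation.

To prove Proposition 2, take $\psi\in{\rm PE}(b,T,\nu')$ and times $t_i\to\infty$ with $z(t_i)\to z^*$. Choose $\varepsilon>0$ with $\varepsilon b^2\le\nu'-\nu$. Replace $\psi$ on $[t_i,t_i+\varepsilon]$ by a shift of any fixed piecewise constant signal of norm at most $b$. The result lies in ${\rm PE}(b,T,\nu)$.

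Letting $i\to\infty$ shows that $k=K(\theta)$ along the response to this signal from $z^*$. Hence the iterated derivatives of $k-K$ vanish at $(z^*,\theta)$ for regressor values in the ball of radius $b$. By analyticity they vanish for all values, so $(z^*,\theta)\in\mathcal N$. ∎

## Appendix B. Proof of Proposition 3

For each $j$, the rank $\rho_j$ is attained outside a proper analytic subset of $\mathcal O\times\mathbb R^{N\times j}$. Finitely many such rank conditions therefore hold together on an open dense set.

**Step 1: $\delta_N\ge1$.** Since $\sigma$ is not constant, $a_\psi(\zeta)\psi^{\rm T}\ne0$ on a nonempty open set of pairs $(\zeta,\psi)$. Choose such a pair so that $\rho_N$ is attained at $\zeta$, and $\rho_{N-1}$ is attained at $\zeta$ by a basis $C$ of $\psi^\perp$. The nonzero matrix $a_\psi\psi^{\rm T}$ lies in the image of $d\sigma$ and is annihilated by $C$. Hence $\rho_N>\rho_{N-1}$.

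**Step 2: $\delta_{j-1}\ge\delta_j$ for $2\le j\le N$.** Choose $\zeta_0$ and $C=[c_1\dots c_j]$ of full column rank so that the maximal ranks are attained at $\zeta_0$ by the following families:

- every subfamily of $c_1,\dots,c_j$;
- for each $i\ge2$, the family obtained by deleting $c_1$ and replacing $c_i$ with $c_i-c_1$.

Near $\zeta_0$ these ranks are constant, and $\sigma C$ is a submersion onto a submanifold $\Sigma\subset\mathbb R^{n\times j}$. For a tangent space $\mathcal T$ of $\Sigma$ and $i\ne l$, put
$$U_i=\{a:ae_i^{\rm T}\in\mathcal T\},\qquad W_{il}=\{(a,b):ae_i^{\rm T}+be_l^{\rm T}\in\mathcal T\}.$$
The rank–nullity theorem gives
$$\dim U_i=\delta_j,\qquad \dim W_{il}=\delta_j+\delta_{j-1},\qquad \dim\{a:(a,a)\in W_{1i}\}=\delta_j. \tag{B1}$$
Since $W_{il}\supset U_i\times U_l$, it follows that $\delta_{j-1}\ge\delta_j$.

**Step 3: if $\delta_{j-1}=\delta_j$, then $\delta_j\ge r$.** In this case $W_{il}=U_i\times U_l$. The last space in (B1) is then $U_1\cap U_i$, so all $U_i$ equal one space $U$. These spaces form an analytic vector bundle over $\Sigma$.

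For $w\in\mathbb R^j$, the space $\{a:aw^{\rm T}\in\mathcal T\}$ contains $U$ and equals $U$ at $w=e_1$. It therefore equals $U$ outside a proper algebraic set of $w$. By (6), $a_\psi(C^{\rm T}\psi)^{\rm T}\in\mathcal T$. Hence $a_\psi\in U$ for a dense set of $\psi$, and by continuity for all $\psi$.

Let $a,b$ be local sections of $U$ and let $i\ne l$. The fields $ae_i^{\rm T}$ and $be_l^{\rm T}$ are tangent to $\Sigma$, and so is their bracket
$$(\partial_{ae_i^{\rm T}}b)\,e_l^{\rm T}-(\partial_{be_l^{\rm T}}a)\,e_i^{\rm T}.$$
As $W_{il}=U\times U$, this gives $\partial_{ae_i^{\rm T}}b\in U$. So the orthogonal projector $\Pi$ onto $U$ has zero derivative in each direction $aw^{\rm T}$ with $a\in U$.

Regarded as a function near $\zeta_0$, the projector thus satisfies $X_\psi\Pi=0$ for all $\psi$. By the bracket condition it is constant there. For this constant matrix, $(I-\Pi)a_\psi=0$ near $\zeta_0$, and by analyticity on all of $\mathcal O$. Hence $(I-\Pi)\sigma$ is constant on $\mathcal O$, and $\delta_j=\operatorname{rank}\Pi\ge r$.

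Steps 2 and 3 give $\delta_{j-1}\ge\min\{r,\delta_j+1\}$. Downward induction from Step 1 and summation over $j$ yield (7). ∎

## Appendix C. Proof of Theorem 1

For $(z,\theta)\in\mathcal N$ put
$$E_{z,\theta}=\{dg(z,\theta):g\in\mathcal F\}.$$
Its elements are written $(\xi,\sigma)$, where $\xi\in\mathbb R^d$ is the $z$-gradient and $\sigma\in\mathbb R^{n\times N}$ is the $\theta$-gradient.

**Step 1: choice of the plant.** Let $\mathcal F_0$ be the countable set of entries of $k-K$ and their iterated derivatives along $X_\psi$ with rational $\psi$. By continuity, its differentials span every $E_{z,\theta}$.

For each finite tuple $\mathbf g$ from $\mathcal F_0$, the set where $\mathbf g=0$ and $d\mathbf g$ has full row rank is a manifold. By Sard's theorem, the critical values of its projection to $\Theta$ form a null set. Call $\theta$ *regular* if it is controllable and lies in none of these countably many sets. Almost every $\theta\in\Theta$ is regular.

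Fix a regular $\theta$ and write $E_z=E_{z,\theta}$. At a tuned state $z$, choose $\mathbf g$ whose differentials form a basis of $E_z$. The tangent space of the corresponding manifold is $E_z^\perp$, and it projects onto all plant directions. Hence
$$(0,\sigma)\in E_z\ \Longrightarrow\ \sigma=0. \tag{C1}$$
So on $E_z$ the component $\sigma$ is a linear function of $\xi$.

**Step 2: adjoint orbits have dimension at most $d$.** The flow $\Phi_t$ of $X_\psi$ transports covectors by
$$\dot z=f,\qquad \dot\xi=-f_z^{\rm T}\xi,\qquad \dot\sigma=-(f_y^{\rm T}\xi)\,\psi^{\rm T}. \tag{C2}$$
For $g\in\mathcal F$, the curve $t\mapsto d(g\circ\Phi_t)(z,\theta)$ is analytic. Its derivatives at zero are $d(X_\psi^jg)\in E_z$, so it stays in $E_z$. Applying this in both time directions shows that (C2) maps $E_{z(0)}$ onto $E_{z(t)}$.

Let $\mathcal O$ be an orbit of the fields (C2) through a point with $z$ tuned and $(\xi,\sigma)\in E_z$. All its points have these two properties, and $d_1=\dim E_z$ is constant on it.

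Let $\mathcal L_z$ be the span at $z$ of the fields $f(\cdot,\psi,\theta\psi)$ and their brackets. By (F2), $d_0=\dim\mathcal L_z$ is constant along $\mathcal O$, and the projection $\mathcal O\to\mathcal Z$ has rank $d_0$. Its fibres are immersed in the spaces $E_z$, so $\dim\mathcal O\le d_0+d_1$.

The fields $X_\psi$ and their brackets map $\mathcal F$ into $\mathcal F$, whose members vanish on $\mathcal N$. Hence $\xi\perp\mathcal L_z$ for every $(\xi,\sigma)\in E_z$. Together with (C1) this gives
$$\dim\mathcal O\le d_0+d_1\le d. \tag{C3}$$

**Step 3: stability produces a difference of rank $n$.** With $B$ frozen at the chosen plant, put
$$g(z,\theta')=\operatorname{tr}\big(R\,[k(z)-K(\theta')]\,B\big)\in\mathcal F. \tag{C4}$$
Its $\theta'$-gradient $G$ at $\theta$ does not depend on $z$. By (3), the first $n$ columns of $G$ form the matrix $2PW$, where $FW+WF^{\rm T}=-BB^{\rm T}$. Controllability gives $W>0$, so $\operatorname{rank}G=n$.

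Let $z^*$ be a stable tuned state. By (5), the derivative of $z(0)\mapsto k(z(t_1))$ at $z^*$ has norm at most $ce^{-\lambda t_1}$. Replace the regressor on $[0,t_1]$ by a piecewise constant one so close that this norm is at most $2ce^{-\lambda t_1}$.

Transport $dg(z(t_1),\theta)$ back to time zero by (C2). The result is a covector $(\xi_0,\sigma_0)\in E_{z^*}$, where $\xi_0$ is the gradient of $z(0)\mapsto g(z(t_1),\theta)$. Thus $\xi_0\to0$ as $t_1\to\infty$. By (C1) at the fixed point $z^*$, also $\sigma_0\to0$. For large $t_1$, therefore, $\operatorname{rank}(G-\sigma_0)=n$.

Both $G$ and $\sigma_0$ are values of $\sigma$ on one orbit $\mathcal O$, and (C2) has the form (6). Proposition 3 and (C3) give
$$h\le\rho_N\le\dim\mathcal O\le d_0+d_1\le d. \tag{C5}$$
∎

## Appendix D. Proof of Theorem 2

**(a)** Let $\tilde\vartheta=(\tilde P,\tilde K)=(\hat P-P,\hat K-K)$ and $v=u-Kx$. By (2), for $y=\theta\psi$,
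$$\mathcal E=x^{\rm T}(F^{\rm T}\tilde P+\tilde PF)x+2v^{\rm T}(B^{\rm T}\tilde P+R\tilde K)x-x^{\rm T}\tilde K^{\rm T}R\tilde Kx .$$
So $\tilde\vartheta=0$ is an equilibrium for every regressor.

The part of $\mathcal E$ that is linear in $\tilde\vartheta$ equals $\varphi(\psi)^{\rm T}\Gamma(\theta)\tilde\vartheta$ for an analytic $h\times h$ matrix $\Gamma$. If this part vanishes for all $(x,v)$, then $\tilde P=0$ because $F$ is Hurwitz, and then $\tilde K=0$. Hence $\Gamma$ is invertible. For bounded $\psi$ and small $\tilde\vartheta$,
$$\dot{\tilde\vartheta}=-ww^{\rm T}\tilde\vartheta+O(\|\tilde\vartheta\|^2),\qquad w=\Gamma^{\rm T}\varphi(\psi). \tag{D1}$$
Local exponential stability follows from (F1).

A suitable regressor is $\psi(t)=\gamma(t)$. Indeed, the products $\gamma_i\gamma_j$, $i\le j$, have distinct highest frequencies $2^i+2^j$, so they are linearly independent.

**(b)** Equations (9) give $\frac{d}{dt}(\bar y-\theta\bar\psi)=-\lambda(\bar y-\theta\bar\psi)$, so $\bar y=\theta\bar\psi$. The difference $\tilde\psi=\bar\psi-\gamma(\tau)$ obeys
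$$\dot{\tilde\psi}=-(\lambda I+\psi\psi^{\rm T})\tilde\psi-\lambda\big(\gamma(\tau)+\gamma'(\tau)\big).$$
By (F1), $\|\tilde\psi(t)\|\le c_0(e^{-\kappa_0t}+\lambda)$, with $c_0,\kappa_0>0$ independent of $\lambda\le1$.

On every window of length $2\pi/\lambda$, the mean of $\varphi(\bar\psi)\varphi(\bar\psi)^{\rm T}$ thus differs by $O(\lambda)$ from the positive definite mean of $\varphi(\gamma)\varphi(\gamma)^{\rm T}$. Fix $\lambda$ small. Then $\bar\psi$ is uniformly bounded and $\varphi(\bar\psi)$ lies in a fixed PE class.

The last equation of (9) is (8) for the plant $\theta_s=[(1-s)A-sI,\ (1-s)B]$. For $0\le s\le1$ this plant is stabilized by $K(\theta)$. At $s=1$ its Riccati solution is $Q/2$ and its gain is zero. On the compact set of all these plants, the matrices $P,K,\Gamma,\Gamma^{-1}$ and their derivatives are bounded.

Since $|\dot s|\le\mu$, for all small $\mu$ the signal $w=\Gamma(\theta_s)^{\rm T}\varphi(\bar\psi)$ lies in a PE class independent of $\mu$. The error $\tilde\vartheta=\vartheta-(P,K)(\theta_s)$ starts at zero and obeys (D1) with an extra term $O(\mu e^{-\mu t})$. By (F1), while $\|\tilde\vartheta\|\le1$,
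$$\|\tilde\vartheta(t)\|\le c_1\int_0^te^{-\kappa_1(t-t')}\big(\|\tilde\vartheta(t')\|^2+\mu e^{-\mu t'}\big)dt' .$$
Let $\mu\le\kappa_1/4$. While also $\|\tilde\vartheta\|\le\kappa_1/(2c_1)$, Gronwall's inequality gives $\|\tilde\vartheta(t)\|\le4c_1\mu e^{-\mu t}/\kappa_1$. For small $\mu$ neither threshold is ever reached. Since $K(\theta_s)-K(\theta)=O(e^{-\mu t})$, the stated estimate follows.

Finally, the state with $\tau=s=0$, $\bar\psi=0$, $\bar y=0$ and $\vartheta=(P,K)(\theta)$ is tuned. From nearby states, $\varphi(\bar\psi)$ stays in a fixed PE class. The variables $s$ and $\bar y-\theta\bar\psi$ decay exponentially and enter (D1) as proportionally small additive terms. This gives (5). ∎

## Appendix E. Proof of Theorem 3

An elementary fact is used twice. If linear maps $S_1,S_2$ satisfy $S_1\psi\wedge S_2\psi=0$ for all $\psi$ and $\operatorname{rank}S_1\ge2$, then $S_2$ is a scalar multiple of $S_1$.

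**Step 1: the tuned state does not move.** Let $\theta$ be regular, and take $z^*$, $g$ and $\mathcal O$ from Appendix C. As $d=h$, equality holds throughout (C5) and (7). In particular, $\delta_N=1$ and $\delta_{N-1}=2$, and $d\sigma$ is injective at generic points.

The fibres of $\mathcal O\to\mathcal Z$ now have dimension $d_1$, so their tangent spaces are the spaces $E_z$. Hence $d\sigma$ maps the vectors tangent to a fibre onto
$$L_z=\{\sigma:(\xi,\sigma)\in E_z\}.$$

Suppose that $d(X_\psi g)=0$ over all of $\mathcal O$, for all $\psi$. Then (C2) would carry $dg$ to $dg$, and $\sigma$ would equal $G$ on $\mathcal O$. This contradicts $\operatorname{rank}(G-\sigma_0)=n$. So $d(X_\psi g)\ne0$ on a nonempty open subset of $\mathcal O\times\mathbb R^N$.

The function $X_\psi g$ depends on the plant only through $\theta\psi$. Its $\theta$-gradient therefore has the form $b\psi^{\rm T}$. It lies in $L_z$, and it is nonzero on that open subset by (C1).

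Shrink the subset so that $d\sigma$ is injective and its image contains only one line of matrices of the form $a\psi^{\rm T}$. This is possible since $\delta_N=1$. Then $\dot\sigma$ in (C2) is a multiple of $b\psi^{\rm T}$, so it lies in $L_z$. By injectivity, the field (C2) is tangent to the fibre, which means $f(z,\psi,\theta\psi)=0$.

Analyticity extends this identity to $\mathcal O\times\mathbb R^N$. This proves (a). It also shows that $d_0=0$, that $d_1=h$, and that the image of $d\sigma$ is the fixed $h$-dimensional space $L=L_{z^*}$.

**Step 2: the form of $L$.** For generic $\psi$, the set $\{a:a\psi^{\rm T}\in L\}$ is a line. By Cramer's rule it is spanned by a homogeneous polynomial vector $a(\psi)$ with coprime entries. Its degree is positive, since otherwise differences of values of $\sigma$ would have rank at most one.

On a generic plane of regressors the entries remain coprime. Two suitable linear combinations of them, $f_1$ and $f_2$, are then coprime binary forms. The matrices of $L$ with rows in this plane form a space of dimension $\delta_N+\delta_{N-1}=3$. So the four products of $f_1,f_2$ with the two coordinates of the plane are linearly dependent. By coprimality this forces degree one.

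Thus $a(\psi)=M\psi$ for an $n\times N$ matrix $M$. All columns of $G-\sigma_0$ lie in the range of $M$, so $\operatorname{rank}M=n$. Counting dimensions gives
$$L=\{MS:S=S^{\rm T}\},\qquad L^\perp=\{\Omega M:\Omega^{\rm T}=-\Omega\}. \tag{E1}$$

**Step 3: passage to an open set of plants.** Since $d_1=d$, (C1) shows that some tuple $\mathbf g$ of $d$ functions from $\mathcal F_0$ has an invertible $z$-derivative at $(z^*,\theta)$. All such zeros of all such tuples are covered by countably many analytic graphs $z=\pi(\theta)$ over balls.

For each graph, let $\Theta_\pi$ be the set of regular $\theta$ for which $\pi(\theta)$ is a stable tuned state. Discard the sets $\Theta_\pi$ that are null, and consider a remaining graph.

Every function of $\mathcal F$ vanishes on this graph over a non-null set, hence on the whole graph. So $\pi(\theta)$ is tuned to $\theta$ throughout the ball, it is locally the only such state, and $K=k\circ\pi$. For $\theta\in\Theta_\pi$, the span $L(\theta)$ of the gradients of the components of $\pi$ is the space $L$ in (E1).

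Consider the linear system for $M$ stating that $HM^{\rm T}$ is symmetric for all $H\in L(\theta)$. Its coefficients are analytic in $\theta$. On $\Theta_\pi$ its solutions form a line, by (E1) and the elementary fact. Therefore near almost every point of $\Theta_\pi$ it has an analytic solution $M(\theta)$ of rank $n$, and
$$\ker D\pi=\{\Omega M:\Omega^{\rm T}=-\Omega\}\subset\ker DK \tag{E2}$$
on a whole neighbourhood.

It suffices to prove that $M$ is a multiple of $P[I\ 0]$ at almost every such point. Indeed, Proposition 1 then shows that the analytic map $(\pi,P,K)$ has rank $h$ on a non-null set, and so rank at most $h$ on the ball. At each point of $\Theta_\pi$, both $\pi$ and $(P,K)$ are submersions to $\mathbb R^h$. The constant rank theorem gives (b).

**Step 4: a first-order identity.** Let $s\ne0$ be real, with $\pm s$ not eigenvalues of $A$. Take $\psi=(x,u)$ and $\psi'=(x',u')$ with
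$$\theta\psi=sx,\qquad\theta\psi'=-sx'. \tag{E3}$$
Differentiate (2) in a direction $\Omega M$, keeping $\psi,\psi'$ fixed. Here $\delta K=0$, and the two terms with $\delta P$ cancel. Hence
$$(Px')^{\rm T}\Omega M\psi+(Px)^{\rm T}\Omega M\psi'=0$$
for every skew $\Omega$. Write $M=[M_1\ M_2]$ with $M_1$ square, and put $\tilde M=P^{-1}M$. The identity becomes
$$x'\wedge\tilde M\psi+x\wedge\tilde M\psi'=0. \tag{E4}$$

**Step 5: the case $m\ge2$, $n\ge3$.** Almost every plant has $\operatorname{rank}B\ge2$. Let $\mathcal X_s$ be the range of $(sI-A)^{-1}B$. By (E4), $x\wedge x'\wedge\tilde M\psi=0$ for all $x'\in\mathcal X_{-s}$.

Suppose that $x\wedge\tilde M\psi\ne0$ for one solution $\psi$ of (E3), and hence for an open set of them. Then $\mathcal X_{-s}$ is a plane containing all these $x$, so $\mathcal X_s=\mathcal X_{-s}$. The range of $B$ is then a plane invariant under $(sI+A)(sI-A)^{-1}$, and so under $A$. This contradicts controllability, because $n\ge3$.

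The elementary fact now gives $\tilde M\psi=\mu(s)x$, that is,
$$\tilde M_1(sI-A)^{-1}B+\tilde M_2=\mu(s)(sI-A)^{-1}B. \tag{E5}$$
By (E5), $\mu$ is rational and $O(s)$ at infinity. By (E4), it is even.

It also has no finite pole. Indeed, by controllability, near each complex $s_0$ the kernel of $[sI-A,\ -B]$ has an analytic section $\psi(s)$ with $x(s_0)\ne0$. Hence $\mu$ is constant. Then (E5) and controllability give $\tilde M=\mu[I\ 0]$.

**Step 6: the case $m=1$, $n\ge4$.** Make a fixed change of state coordinates that puts the plant under consideration into controllable canonical form. Relations (E2)–(E4) keep their form. Put
$$v(s)=(1,s,\dots,s^{n-1})^{\rm T},\qquad\psi(s)=(v(s),\chi(s)),$$
where $\chi$ is the characteristic polynomial of $A$. Then $\theta\psi(s)=sv(s)$, and the vectors $\psi(s)$ span $\mathbb R^N$. By (E4),
$$\tilde M\psi(s)=\alpha(s)v(s)+\beta(s)v(-s),\qquad\alpha\text{ even}.$$

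Put $p=\alpha+\beta$ and $q=\alpha-\beta$. The entries of $\tilde M\psi(s)$ are $p,sq,s^2p,s^3q,\dots$. They are linearly independent polynomials of degree at most $n$. Since $p+q$ is even, it follows that
$$p=p_0+p_1s+p_2s^2,\qquad q=q_0-p_1s+q_2s^2. \tag{E6}$$
If $\beta\equiv0$, the last entry shows that $\alpha$ is constant, so $\tilde M=\alpha[I\ 0]$, as required. Assume from now on that $\beta\not\equiv0$.

Take $\psi=\psi(s)$ and $\psi'=\psi(-s)$, and put $a=M\psi$, $a'=M\psi'$. These two vectors are independent for generic $s$. Otherwise all ratios of the entries of $\tilde M\psi(s)$ would be even. All nonzero combinations of the entries would then have degrees of one parity, and their span would have dimension at most $\lfloor n/2\rfloor+1<n$.

Fix a generic $s$, so that also $\beta(\pm s)\ne0$.

*A second-order identity.* Let $\omega\perp a,a'$. Choose skew matrices with
$$\Omega a=0,\quad\Omega a'=\omega,\qquad\Omega'a=\omega,\quad\Omega'a'=0.$$
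Let $\delta$ and $\delta'$ denote derivatives in the directions $\Delta=\Omega M$ and $\Delta'=\Omega'M$.

By (E2), the one-form $M^{\rm T}d\theta+d\theta^{\rm T}M$ vanishes on the level set of $\pi$. So does its exterior derivative, which means that $(\delta M)^{\rm T}\Delta'-(\delta'M)^{\rm T}\Delta$ is skew. Evaluating its symmetric part on $\psi$ and $\psi'$ gives
$$\omega^{\rm T}\delta M\,\psi=0,\qquad\omega^{\rm T}\delta'M\,\psi'=0,\qquad\omega^{\rm T}\delta M\,\psi'=\omega^{\rm T}\delta'M\,\psi. \tag{E7}$$

Now let $x,x'$ vary along the level set according to (E3), with $u,u'$ fixed. Then $\delta x=0$ and $\delta x'=-(sI+A)^{-1}\omega$. By (E4), $Px=ca+c'a'$ along the level set, for analytic scalars $c,c'$. At the plant under consideration $c'\ne0$, because $\beta(s)\ne0$. Differentiate this relation, multiply by $\omega^{\rm T}$, and use (E7):
$$\omega^{\rm T}\delta P\,x=c'\big(\omega^{\rm T}\delta M\,\psi'-\omega^{\rm T}M_1(sI+A)^{-1}\omega\big).$$

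Next, differentiate (2) at the fixed pair $\psi$, $(w,0)$. Since $\Delta\psi=0$ and $\Omega Px=c'\omega$,
$$x^{\rm T}\delta P(sI+A)w=c'\omega^{\rm T}M_1w\qquad\text{for all }w.$$
The last two displays give $\omega^{\rm T}\delta M\,\psi'=2\omega^{\rm T}M_1(sI+A)^{-1}\omega$. Exchanging $s$ and $-s$ gives $\omega^{\rm T}\delta'M\,\psi=2\omega^{\rm T}M_1(A-sI)^{-1}\omega$. By (E7),
$$\omega^{\rm T}M_1(A^2-s^2I)^{-1}\omega=0\qquad\text{for all }\omega\perp a,a'. \tag{E8}$$

*Exclusion for almost every plant.* Identify $\eta\in\mathbb R^n$ with the polynomial $\eta^{\rm T}v(t)$. Right multiplication of $\eta^{\rm T}$ by $A$ is then multiplication by $t$ modulo $\chi$. Put $\langle\eta,\eta'\rangle=\eta^{\rm T}P^{-1}\eta'$.

For $r=r_0+r_1t$, the polynomial $\eta=(t^2-s^2)r$ has degree less than $n$ and vanishes at $\pm s$. So $\omega=P^{-1}\eta$ is admissible in (E8). Moreover,
$$\eta^{\rm T}\tilde M\psi(t)=(t^2-s^2)\hat r(t),\qquad\hat r=r_0p+r_1tq.$$
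Reducing modulo $\chi$ gives $\eta^{\rm T}\tilde M_1=\hat r^{\rm T}(A^2-s^2I)$. Thus (E8) reads $\langle\hat r,(t^2-s^2)r\rangle=0$. This holds for generic $s$ and all $r_0,r_1$, so
$$\langle p,1\rangle=\langle tq,t\rangle=\langle p,t\rangle+\langle tq,1\rangle=\langle p,t^2\rangle=\langle tq,t^3\rangle=0 .$$

These are five linear equations for the five coefficients in (E6). For $P=I$ they read $p_0=q_0=p_1=p_2=q_2=0$. Their determinant is therefore a nonzero polynomial in $P^{-1}$.

The Riccati solution in canonical coordinates depends submersively on the original plant. Indeed, varying the coordinate change with the canonical pair fixed varies the transformed weight $Q$ freely, and $Q\mapsto P$ is a local diffeomorphism. So the determinant is nonzero for almost every plant.

For such plants $M=0$, which contradicts $\operatorname{rank}M=n$. Hence $\beta\equiv0$ for almost every plant, and the proof is complete. ∎

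## Appendix F. Proof of Theorem 4

The proof combines the perturbations that preserve the closed-loop matrix, used in [7], with an invariance-of-domain argument of the kind used in [11].

Fix $\theta^0\in\Theta$, put $l=\lceil m/2\rceil$, and let $H$ consist of the first $l$ rows of $[-K(\theta^0)\ \ I_m]$. For $\delta\theta=ZH$, equations (3) give $\delta P=0$ and $R\,\delta K=-[Z\ 0]^{\rm T}P$. This is injective in $Z$.

Choose linear coordinates of the regressor whose last $l$ components are $H\psi$, and split $\theta=[\theta_1\ \theta_2]$ accordingly. Then the partial differential $D_2K$ is injective near $\theta^0$.

Apply the columns of $\begin{bmatrix}I\\S\end{bmatrix}$, then the columns of $\begin{bmatrix}S'\\I\end{bmatrix}$, each for unit time, and then the zero regressor. Here $S\in\mathbb R^{l\times(N-l)}$ and $S'\in\mathbb R^{(N-l)\times l}$. The outputs of the two stages are
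$$Y=\theta_1+\theta_2S,\qquad Y'=\theta_1S'+\theta_2. \tag{F3}$$
For small $S,S'$ and $[Y\ Y']$ near $\theta^0$, the regressor is FE and (F3) defines a unique $\theta\in\Theta$.

The state after the first stage is a continuous function $z_1(S,Y)$. The limit $K(\theta)$ of the estimate depends on $(S,Y)$ only through $z_1$.

Let $(\delta S,\delta Y)$ be a direction at $(0,\theta_1^0)$ in which the derivative of $K(\theta)$ vanishes for every admissible $(S',Y')$. At this point $(S',\theta_2)$ may be used as independent parameters. Differentiating (F3) gives
$$\delta\theta_1=Z_1:=\delta Y-\theta_2\,\delta S,\qquad\delta\theta_2=-Z_1S' .$$
Hence $D_1K[Z_1]=D_2K[Z_1S']$ for all small $S'$. Taking $S'=0$ shows that both sides vanish. Injectivity of $D_2K$ then gives $Z_1=0$. This holds for an open set of $\theta_2$, so $\delta S=0$ and $\delta Y=0$.

Consequently the values of $K(\theta)$ for finitely many choices of $(S',Y')$ define an immersion of $(S,Y)$ near $(0,\theta_1^0)$. So $z_1$ is continuous and injective on an open subset of $\mathbb R^{(N-l)(n+l)}$. Invariance of domain gives
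$$d\ge(N-l)(n+l)=nN+l(m-l)=n(n+m)+\lfloor m^2/4\rfloor.$$
∎
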